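# A Short Pathwise Proof of Convergence for Adaptive Censoring-Based Inference

Claude

*Autonomous unpublished manuscript*

**Abstract**

A sensing agent can save bandwidth by withholding its measurements until their *Value of Information* (VoI) exceeds a threshold. Mu, Chowdhary and How proposed adapting this threshold to the observed traffic. Their main theorem states that the divergence between the shared posterior and the centralized posterior then tends to zero almost surely. This paper gives a short proof from one estimate of a normalizing constant and a count of broadcasts, and obtains a polynomial rate as well. The measurements are i.i.d. from an exponential family with an interior true parameter, and the network size and tuning constants are arbitrary. The prior mass near the true parameter is assumed to follow a power law, as it does for the standard conjugate priors and for any prior with an atom there. The original statement leaves the reference measure of the prior unspecified. An example shows that it is false if the prior is only required to put positive mass near the true parameter.

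*Key words:* Censoring, Bayesian Parameter Estimation, Almost Sure Convergence

## 1 INTRODUCTION

Networked sensors that estimate a common parameter often take many more measurements than they can afford to transmit. Under *censoring*, each agent buffers its measurements and broadcasts them only when they would noticeably change the posterior that the network shares. This saves communication, but the shared posterior lags behind the one that a central processor would compute from all the data.

Mu, Chowdhary and How [1] introduced two algorithms of this kind. VoI based Distributed Sensing (VoIDS) uses a fixed threshold. Its adaptive version (A-VoIDS) lowers the threshold when traffic is light and raises it otherwise. Their main result, Theorem 6 of [1], is that under A-VoIDS the lag, measured in Kullback-Leibler (KL) divergence, vanishes almost surely (a.s.). The present paper gives a simpler proof of that result.

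### 1.1 Related Work on Convergence under Censoring

Cetin et al. [2] studied censoring with a preset information threshold numerically. Later KL-triggered filters [3,4] also use preset thresholds, with guarantees for linear-Gaussian models. He et al. [5] prove almost sure rates for linear measurements when the threshold decays on a prescribed schedule. None of these analyses treats a threshold driven by the traffic, and we know of no proof of the A-VoIDS theorem besides its authors' own.

That proof starts from Schwartz's consistency theorem [6]. It passes through the decay of the posterior covariance, a single-agent analysis, a multi-agent comparison, a bound on the expected error, and a recursion for the law of the threshold. We keep its broad plan: broadcasts become rare at any fixed threshold, so the threshold falls, so the error falls.

Two of our tools are also borrowed. Lemma 1 is a crude form of the classical expansion of the marginal likelihood [7,8]. The use of Hölder's inequality in (9) is known as probability preservation for Rényi divergence [9]. Both are derived below.

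### 1.2 Motivation and Contribution

Our proof works on a single sample path. It needs no consistency theorem, no posterior covariance and no distribution of the threshold. Apart from elementary inequalities, it uses only the Borel-Cantelli lemma and the law of the iterated logarithm. No result of [1] is assumed.

One hypothesis has to be made explicit. In [1], the conjugate prior is defined relative to a measure that is described only as appropriate. We require a power law for the prior mass near the true parameter (Assumption 2), which holds for the standard conjugate priors, including both priors used in [1]. Some such condition is necessary: we show that the theorem fails under Schwartz's positivity condition alone. We do not claim that Assumption 2 is the weakest possible.

Section 2 states the model, and Section 3 bounds the VoI of a short buffer. Section 4 deduces the communication guarantee for VoIDS, and Section 5 proves the main theorem. Section 6, which the proof does not need, gives the counterexample. Section 7 concludes.

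## 2 BACKGROUND

### 2.1 Bayesian Inference

Let $p(z|\theta)=\exp\{\theta^\top T(z)-A(\theta)\}$ be an exponential family with natural parameter space $\Theta\subset\mathbb R^d$. Let $\theta_0$ be the true parameter, and put
$$K(\theta)=D_{\rm KL}\big(p(\cdot|\theta_0)\,\|\,p(\cdot|\theta)\big).$$
The prior $\Pi$ is a probability measure on $\Theta$. In [1] it has the conjugate form $\Pi(d\theta)\propto\exp\{\theta^\top\omega-\nu A(\theta)\}f(d\theta)$.

**Assumption 1** The measurements are i.i.d. from $p(\cdot|\theta_0)$, and $\theta_0$ is interior to $\Theta$.

**Assumption 2** For some finite $\kappa\ge0$, $\ \Pi(K\le\epsilon)=\epsilon^{\kappa+o(1)}$ as $\epsilon\to0$.

Interiority is automatic for regular families, where $\Theta$ is open. In a minimal family, $K$ is comparable to $|\theta-\theta_0|^2$ near $\theta_0$. Assumption 2 then holds with $\kappa=d/2$ whenever $f$ has a Lebesgue density bounded between positive constants near $\theta_0$. This covers all conjugate priors in the usual sense [10], such as the Gamma and Gaussian priors of [1]. It holds with $\kappa=0$ whenever $f$ has an atom at $\theta_0$.

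Shift $\theta$ and $T$ so that $\theta_0=0$ and $\mathbb E\,T(z)=0$. The log-likelihood ratio of a measurement against $\theta_0$ is then $\theta^\top T(z)-K(\theta)$, and $K(\theta)=\log\mathbb E\,e^{\theta^\top T(z)}$. Both depend on $\theta$ only through its projection on the range of $\operatorname{cov}T(z)$. Passing to this projection changes no divergence, so we may assume that $\nabla^2K(0)=\operatorname{cov}T(z)$ is positive definite. Since $K$ is convex with minimum $K(0)=0$, there is $a>0$ such that
$$K(\theta)\ge a\min\{|\theta|,|\theta|^2\}.\tag{1}$$

For $w=(x,n)\in\mathbb R^d\times\mathbb R$, call $n$ the *count* of $w$, and define
$$g_w(\theta)=\theta^\top x-nK(\theta),\qquad \Lambda(w)=\log\int e^{g_w}d\Pi,\qquad dP_w=e^{g_w-\Lambda(w)}d\Pi.\tag{2}$$
A set of $n$ measurements has *statistic* $w=(\sum T(z),n)$ and posterior $P_w$. These posteriors all exist a.s., because $e^{\Lambda(w)}$ has mean one for each fixed finite set of measurements.

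Write $E_w$ for integration against $P_w$, and $D(w,w')=D_{\rm KL}(P_w\|P_{w'})$. Since $g_w$ is linear in $w$,
$$D(w,w+s)=\log E_we^{g_s}-E_wg_s,\qquad \log E_we^{g_s}=\Lambda(w+s)-\Lambda(w).\tag{3}$$

### 2.2 Distributed Inference

There are $N$ agents, and agent $i$ takes one measurement $z_i[t]$ at each step $t\ge1$. As in [1], every broadcast is relayed to all agents within the same step and is counted once. The agents therefore hold a common statistic $w$, and each has a private buffer $s_i$.

Fix an integer window length $l\ge1$ and constants $c>0$, $0<\gamma_1<1<\gamma_2$ and $V^*[1]>0$.

**Algorithm 1** A-VoIDS [1]

Start from $w=s_1=\dots=s_N=0$. At each step $t$:

1. Each agent adds $(T(z_i[t]),1)$ to $s_i$ and computes $V_i[t]=D(w,w+s_i)$.
2. Agent $i$ *broadcasts* if $V_i[t]>V^*[t]$, and is *silent* otherwise.
3. The broadcast buffers are added to $w$ and reset to zero.
4. Let $C[t]$ be the number of broadcasts in the steps $(t-l,t]$, divided by $l$. If $C[t]<c$, set $V^*[t+1]=\gamma_1V^*[t]$ (a *fall*). Otherwise set $V^*[t+1]=\gamma_2V^*[t]$ (a *rise*).

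VoIDS omits line 4 and keeps the threshold fixed.

When discussing step $t$, we write $w$ and $s_i$ for the values just after line 1, and $J$ for the set of silent agents. The estimation error, Eq. (13) of [1], is
$$e[t]=D(v,v+s),\qquad v=w+\sum_{i\notin J}s_i,\qquad s=\sum_{i\in J}s_i.\tag{4}$$
Here $P_v$ is the updated shared posterior and $P_{v+s}$ is the centralized posterior. The count of $v+s$ is $Nt$. Each $w+s_i$ has count in $[t,Nt]$, because it includes all the measurements of agent $i$.

## 3 VALUE OF INFORMATION METRIC

Assumptions 1 and 2 are in force throughout Sections 3–5.

### 3.1 The Log Partition Function

The following lemma says that $\Lambda$ varies by only $o(\log t)$ on the set
$$W_t=\big\{(x,n):\ |x|\le\sqrt t\,(\log t)^{1/4},\ \ t/(2N)\le n\le2Nt\big\}.$$

**Lemma 1** Uniformly on $W_t$, $\ \Lambda=-\kappa\log t+o(\log t)$.

**Proof 1** Let $(x,n)\in W_t$ with $t$ large, so that $|x|\le an/2$. Then (1) gives
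$$|\theta^\top x|\le \tfrac n2K(\theta)+\frac{|x|^2}{2an}.$$
This is immediate for $|\theta|\ge1$, and follows from the arithmetic-geometric mean inequality for $|\theta|\le1$. The last term is $o(\log t)$, so
$$\Lambda(0,3n/2)-o(\log t)\le\Lambda(x,n)\le\Lambda(0,n/2)+o(\log t).$$
For $m=n/2$ or $m=3n/2$,
$$e^{-1}\,\Pi\Big(K\le\frac1m\Big)\le\int e^{-mK}d\Pi\le\Pi\Big(K\le\frac{\log^2m}{m}\Big)+e^{-\log^2m}.$$
Both bounds are $t^{-\kappa+o(1)}$ by Assumption 2. ∎

### 3.2 VoI of a Short Buffer

The law of the iterated logarithm [11] implies that partial sums of centered i.i.d. variables with finite variance are $O(\sqrt{t\log\log t})$ a.s. Also, $T(z)$ has all moments because $\theta_0$ is interior, so $\sum_t\mathbb P(|T(z)|^4>t)<\infty$. With the Borel-Cantelli lemma, we obtain a.s., for every agent and all large $t$,
$$\Big|\sum_{r\le t}T(z_i[r])\Big|=O\big(\sqrt{t\log\log t}\big),\qquad |T(z_i[t])|\le t^{1/4}.\tag{5}$$
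Fix a sample path satisfying (5). The rest of the proof is deterministic, and implied constants may depend on the path.

The statistics $w$ and $s_i$ are sums and differences of the agents' partial sums up to times at most $t$. Hence, for large $t$:

**(W)** A linear combination of $w,s_1,\dots,s_N$ with coefficients in $[-3,3]$ lies in $W_t$ whenever its count lies in $[t/(2N),2Nt]$.

The next lemma shows that an agent that broadcast recently has little to report. The idea is that its buffer can be magnified $t^{1/4}$ times without leaving $W_t$.

**Lemma 2** Fix $L\ge1$. For all large $t$, if agent $i$ broadcast at some step in $[t-L,t)$, then $V_i[t]\le t^{-1/5}$.

**Proof 2** The count of $w$ is at least $t-L$, and $s_i$ holds at most the last $L$ measurements of agent $i$. Put $\lambda=t^{1/4}$. By (5), the points $w$ and $w\pm\lambda s_i$ lie in $W_t$. In particular $\Lambda$ is finite at these points, so $g_{s_i}$ is $P_w$-integrable.

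Let $X=g_{s_i}-E_wg_{s_i}$. Jensen's inequality gives $(E_we^X)^\lambda\le E_we^{\lambda X}$ and $1\le E_we^{-\lambda X}$. By (3) and Lemma 1,
$$\lambda V_i[t]\le\log E_we^{\lambda X}+\log E_we^{-\lambda X}=\Lambda(w+\lambda s_i)+\Lambda(w-\lambda s_i)-2\Lambda(w)=o(\log t).$$
Dividing by $\lambda$ proves the claim. ∎

## 4 VoI based Distributed Sensing (VoIDS)

The communication guarantee for a fixed threshold, Theorem 4 of [1], follows at once.

**Theorem 1** Let $N$ agents run VoIDS with threshold $V^*>0$ under Assumptions 1 and 2. Almost surely, each agent either stops broadcasting or has gaps between broadcasts that tend to infinity. In particular, the time-averaged number of broadcasts tends to zero a.s.

**Proof 3** Eventually $t^{-1/5}<V^*$. By Lemma 2, for each $L$ only finitely many gaps have length at most $L$. ∎

## 5 Adaptive VoI based Distributed Sensing (A-VoIDS)

### 5.1 Convergence of the Threshold

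In a long block of steps, either there are few broadcasts and the threshold halves, or some agent broadcasts twice and the threshold is already small.

**Lemma 3** Under Algorithm 1, $V^*[t]=O(t^{-1/5})$.

**Proof 4** Choose $L$ so that $\gamma_1^L(\gamma_2/\gamma_1)^{(N+1)l}\le1/2$. Consider the block of steps $[t,t+L)$ for large $t\ge L$.

(i) Suppose that no agent broadcasts twice in the block. Since $c>0$, a rise at step $r$ requires a broadcast in $(r-l,r]$. Broadcasts in the block thus account for at most $Nl$ rises, and earlier broadcasts for at most $l$. Hence $V^*[t+L]\le V^*[t]/2$.

(ii) Suppose that agent $i$ broadcasts for a second time in the block, at step $r$. Lemma 2 gives $V^*[r]<V_i[r]\le t^{-1/5}$. Hence $V^*[t+L]\le\gamma_2^Lt^{-1/5}$.

In either case, $y_t=t^{1/5}V^*[t]$ satisfies $y_{t+L}\le\max\{y_t,2\gamma_2^L\}$. Therefore $y_t$ is bounded. ∎

### 5.2 Convergence of the Error

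Each silent buffer now has small VoI. It remains to show that the silent buffers have little effect together, even after the other agents have changed the shared posterior. The result is Theorem 6 of [1], with a rate.

**Theorem 2** Let $N$ agents run Algorithm 1 under Assumptions 1 and 2. Then $e[t]\to0$ a.s. More precisely, $e[t]=O(t^{-\beta})$ a.s., where $\beta=1/(31N^2)$.

**Proof 5** Let $t$ be large. We may assume that $J$ is nonempty, since otherwise $e[t]=0$. For $i\in J$ put $Y_i=\log(dP_{w+s_i}/dP_w)$, and let $Y=\sum_{i\in J}Y_i$. Since $Y-g_s$ does not depend on $\theta$, (3) gives
$$e[t]=\log E_ve^Y-E_vY.\tag{6}$$
Put $\eta=t^{-1/15}$ and $B=\{\theta:|Y_i(\theta)|>\eta\text{ for some }i\in J\}$.

*(i) The set $B$ is small under one posterior.* Since $E_we^{Y_i}=1$, silence and Lemma 3 give
$$E_w\big(e^{Y_i}-1-Y_i\big)=-E_wY_i=V_i[t]\le V^*[t]=O(\eta^3).\tag{7}$$
The function $e^y-1-y$ is nonnegative, and is at least $\eta^2/3$ when $|y|>\eta$. Markov's inequality gives $P_w(B)=O(\eta)$.

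Pick $j\in J$ and put $u=w+s_j$, whose count lies in $[t,Nt]$. Outside $B$ we have $dP_u/dP_w\ge e^{-\eta}$, so
$$P_u(B)\le1-e^{-\eta}\big(1-P_w(B)\big)=O(\eta).\tag{8}$$

*(ii) It is then small under the other posteriors we need.* Suppose that $|\lambda|\le1$ and that $q=v+\lambda s$ has count at least $t/N$. Put $\alpha=1/(2N^2)$, and define $u'$ by $q=\alpha u+(1-\alpha)u'$. The counts of $q$ and $u$ are at most $Nt$, so that of $u'$ lies in $[t/(2N),2Nt]$. By (W), all of $q,u,u'$ lie in $W_t$. Hölder's inequality, Lemma 1 and (8) give
$$P_q(B)\le P_u(B)^\alpha\,e^{\alpha\Lambda(u)+(1-\alpha)\Lambda(u')-\Lambda(q)}\le t^{-\alpha/15+o(1)}=O(t^{-\beta}).\tag{9}$$
Outside $B$ we have $dP_q/dP_v=e^{\lambda Y}/E_ve^{\lambda Y}\le e^{N\eta}/E_ve^{\lambda Y}$. Integrating over the complement of $B$ yields
$$\log E_ve^{\lambda Y}\le N\eta-\log\big(1-P_q(B)\big)=O(t^{-\beta}).\tag{10}$$

*(iii) Both terms of (6) are small.* The first is bounded by (10) with $\lambda=1$.

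If nobody broadcasts at step $t$, then $v=w$, and (7) gives $-E_vY\le NV^*[t]=O(t^{-\beta})$. Otherwise $v$ has count at least $t$ and $s$ has count at most $(N-1)t$. Then (10) applies with $\lambda=-1/N$, and Jensen's inequality gives
$$-E_vY\le N\log E_ve^{-Y/N}\le O(t^{-\beta}).$$
Since $e[t]\ge0$, the theorem follows. ∎

### 5.3 Comparison of Proofs

Table 1 shows what replaces each part of the earlier argument.

**Table 1.** Proof Summary

| Task | In [1] | Here |
|---|---|---|
| Control the posterior | Schwartz's theorem and covariance decay (Theorem 1, Corollary 1, Lemma 1) | Two-sided bound on one integral |
| Show that broadcasts become rare | Taylor expansion, single-agent case, multi-agent comparison (Theorems 2–4) | Jensen's inequality |
| Show that the threshold falls | Recursion for its law and a double limit (Eqs. (19)–(27)) | Counting in one block |
| Pass to the error | Bound on its expectation (Theorem 5) | Markov's, Hölder's and Jensen's inequalities |

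The bound $\mathbb E\,e[t]\le N^2V^*$ stated in Theorem 5 of [1] is neither used nor reproved here. Working on one path also avoids three steps that [1] does not justify:

- Its Eq. (14) replaces a random buffer by its mean inside a nonlinear function.
- Its Eq. (19) infers from growing gaps that the broadcast indicators tend to zero a.s.
- After its Eq. (27), almost sure convergence is inferred from convergence in probability and in mean.

## 6 Evaluation of the Prior Assumption

The only condition on the prior mass that appears in [1] is Schwartz's, namely $\Pi(K\le\epsilon)>0$ for all $\epsilon>0$. The next result shows that it is not enough. Every prior has the conjugate form of Section 2.1, with $f=\Pi$ and $(\omega,\nu)=0$, so the measure $f$ cannot be left arbitrary.

We use two classical facts about random walks. If the steps have positive mean, the successive times of strict new maxima cut the steps into i.i.d. blocks of finite mean length [12, Ch. XII]. If the steps are integers with mean zero, the walk returns to zero infinitely often a.s. [13].

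**Theorem 3** There is an instance of Algorithm 1 satisfying Assumption 1 and Schwartz's condition for which $\limsup_t e[t]\ge1/30$ a.s.

**Proof 6** Take $p(z|\theta)\propto e^{\theta z-z^2}$ on the nonzero integers, with $\theta_0=0$. Take $N=1$, $l=2$, $c=\gamma_1=1/2$, $\gamma_2=e^8$ and $V^*[1]=1$. Write $X_t=z[1]+\dots+z[t]$ and $Q_t=P_{(X_t,t)}$. The shared posterior is always $Q_\tau$, where $\tau$ is the time of the last broadcast, or $0$ if there has been none.

For $j\ge1$, put $b_j=e^{-12}/(16j^2)$ and choose an integer $R_j\ge2$ with $b_je^{8(R_j-1)}\ge2j+K(1)$.

*(i) The data.* Call $t$ *calm* if $|X_r|\le2(t-r)$ for all $r\le t$. In particular, $X_t=0$ at a calm time.

Since $\mathbb E|z|<2$, the walk $\sum_{r\le t}(2-|z[r]|)$ has positive drift. At each time $t$ of a new maximum, $|X_t-X_r|\le2(t-r)$ for all $r\le t$. The increments of $X$ between these times are i.i.d. and symmetric. They are integrable, being bounded by twice the block length. So $X_t=0$ at infinitely many of these times, and each such time is calm.

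After a calm time, the next $R_j$ measurements are $j,-j,j,\dots$ with a fixed positive probability, whatever the past. Hence a.s. there is a first calm time $t_j\ge j$ followed by this pattern. It depends only on the data.

*(ii) The prior.* Up to time $t_j+R_j$, the log-likelihood ratios on $[-1,1]$ are bounded in absolute value by $H_j=\sum_{r\le t_j+R_j}(|z[r]|+K(1))$. Choose $1=\epsilon_1>\epsilon_2>\cdots\to0$ with $\mathbb P(e^{2H_j}\epsilon_j>1/2)\le2^{-j}$ for $j\ge2$.

Let $\Pi$ spread mass $\epsilon_j-\epsilon_{j+1}$ uniformly on $\{1/(j+1)\le|\theta|<1/j\}$ for each $j$. This prior satisfies Schwartz's condition. By the Borel-Cantelli lemma, a.s. for all large $j$,
$$Q_r(|\theta|\ge1/j)\ge1/2\qquad(0\le r\le t_j+R_j).\tag{11}$$
Fix such a $j$ and put $t=t_j$.

Given $|\theta|$, the sign of $\theta$ has mean $\tanh(|\theta|X_r)$ under $Q_r$. The chain rule for KL divergence and Pinsker's inequality therefore give
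$$D_{\rm KL}(Q_\tau\|Q_r)\ge\tfrac12\int\big(\tanh\theta X_\tau-\tanh\theta X_r\big)^2dQ_\tau.\tag{12}$$

*(iii) The threshold satisfies $V^*[t+1]\ge b_j$.* This is clear if there is no fall at steps $2,\dots,t$. Otherwise let $r\le t$ be the last fall. The agent is silent at steps $r-1$ and $r$, with the same shared posterior $Q_\tau$. Since $z[r]\ne0$, some $k\in\{r-1,r\}$ has $X_k\ne X_\tau$.

These sums are integers and $\tanh'y\ge e^{-2|y|}$. So for $1/j\le|\theta|\le1$,
$$|\tanh\theta X_\tau-\tanh\theta X_k|\ge e^{-2|X_k|-2}/j.$$
By (11), (12) and calmness,
$$V^*[k]\ge V_1[k]\ge\frac{e^{-4|X_k|-4}}{4j^2}\ge4b_je^{-8(t-r)}.$$
From step $k$ through step $t$ there are at most two falls and at least $t-r$ rises, which proves the claim.

*(iv) The error.* Suppose that the agent broadcasts at every step of $(t,t+R_j]$. Then $V^*[t+R_j]\ge2j+K(1)$. The last buffer is a single measurement $\pm j$. By (3), its VoI is at most the oscillation of $\pm j\theta-K(\theta)$ on $[-1,1]$, which is at most $2j+K(1)$. This contradicts the last broadcast.

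The agent is therefore silent at some step $r\in(t,t+R_j]$. The errors $e[r-1]$ and $e[r]$ involve the same shared posterior $Q_\tau$, and $\{X_{r-1},X_r\}=\{0,j\}$. By (11), (12) and the inequality $x^2+(x-y)^2\ge y^2/2$,
$$e[r-1]+e[r]\ge\tfrac14\int\tanh^2(\theta j)\,dQ_\tau\ge\tfrac18\tanh^21>\tfrac1{15}.$$
This holds for all large $j$, and $t_j\ge j$. ∎

## 7 CONCLUSION

For i.i.d. exponential-family measurements with an interior true parameter and power-law prior mass near it, the error of A-VoIDS tends to zero almost surely at a polynomial rate. One estimate of the log partition function shows both that short buffers carry little information and that buffers with polynomially small VoI can be combined. A count of broadcasts links these two facts. The condition on the prior cannot be weakened to positivity alone. No attempt was made to optimize the exponent in the rate.
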